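# A Short Convergence Proof for the Parallel Information Algorithm with Local Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short self-contained proof of Sergeyev's sufficient convergence condition for the parallel information algorithm with local tuning. It consists of a finiteness remark and one chain of inequalities. It needs neither the general theory of characteristical methods nor a bound on the number of processors. The original paper contains two versions of the interval characteristic. For the one that defines the algorithm, we prove the theorem in full. For the one used in the original proof, we prove it apart from one borderline case, and show by examples that the assertion can fail in that case.

## 1. Introduction

Let $\phi$ be a Lipschitz function to be minimized over a hyperinterval $D\subset\mathbb R^N$. A Peano-type curve $y:[0,1]\to D$ turns this problem into the minimization of $f(x)=\phi(y(x))$, where

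$$|f(x')-f(x'')|\le H|x'-x''|^{1/N},\qquad x',x''\in[0,1],\tag{1}$$

for some constant $H$ (see [10]).

Strongin's *information algorithm* [10] solves the reduced problem without knowing $H$. Sergeyev equipped it with *local tuning* in [6] and introduced a parallel version, PLT, in [8]. The main result of [8], Theorem 2, says that a global minimizer $x^*$ is a limit point of the trials if an inequality concerning the interval around $x^*$ holds infinitely often.

The proof in [8] takes a second limit point, finds the limit of the characteristics of the intervals around it, and compares this limit with the characteristic at $x^*$. It relies on a bilateral convergence theorem from the theory of parallel characteristical methods [1]. The analogous proof in [3] relies on the general theory of [7], which extends that of [5]. In [4] the corresponding proofs are referred to earlier work. The shortest self-contained argument known to us is that of Sergeyev, Pugliese and Famularo [9, Lemma 1 and Theorem 2]. It treats a related sequential method under a strict inequality imposed at all late iterations, and it too follows the intervals shrinking to an auxiliary limit point.

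Here no auxiliary point is followed. We compare the interval around $x^*$ directly with the *best interval of the same iteration*. The latter becomes short because only finitely many long intervals ever occur. This removes the analysis of intervals near a limit point, bilateral convergence, and the computation of limits of characteristics. Since only the best interval is used, parallelism needs no treatment at all.

The elementary ingredients are not new. The estimates at $x^*$ are those of [8]. The contraction factor and the one-sided bound for characteristics have counterparts in [9, Lemma 1]. Counting large cells is a familiar device for partition methods such as DIRECT [2]. Our contribution is the direct comparison (8) below and the treatment of the borderline case.

One discrepancy in [8] has to be addressed. In Step 3 of the algorithm, the sum of the endpoint values enters the characteristic with coefficient $c=1$. In the proof of Theorem 2 it has the coefficient $c=2$, which is customary for information methods and was presumably intended. We treat both at once. For $c=1$ we obtain the theorem as stated, with one hypothesis fewer. For $c=2$ the unqualified statement is false, and we prove it with an explicit exception.

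Section 2 recalls the method and gives the proof. Section 3 contains the counterexamples, and Section 4 concludes.

## 2. The method and its convergence conditions

A *trial* is an evaluation of $f$. The method has parameters $r>1$ and $\xi>0$, and we fix $c\in\{1,2\}$. We study the infinite trial sequence $\{x^k\}$, so the stopping rule is omitted.

**Step 0.** Make trials at $0$, at $1$, and at finitely many distinct interior points. Then repeat Steps 1–4 for $l=1,2,\dots$

**Step 1.** Order the trial points as $0=x_1<\dots<x_q=1$ and put $z_i=f(x_i)$. For the $i$th interval $[x_{i-1},x_i]$, $2\le i\le q$, put

$$\Delta_i=(x_i-x_{i-1})^{1/N},\qquad M_i=|z_i-z_{i-1}|/\Delta_i .$$

**Step 2.** Put $\mu_i=\max\{\lambda_i,\gamma_i,\xi\}$, where, with $k$ ranging over $2,\dots,q$,

$$\lambda_i=\max_{|k-i|\le1}M_k,\qquad \gamma_i=\Delta_i\,\frac{\max_k M_k}{\max_k\Delta_k}.$$

**Step 3.** Compute the characteristics

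$$R(i)=A_i\Delta_i-c\,(z_{i-1}+z_i),\qquad A_i=r\mu_i+\frac{M_i^2}{r\mu_i}.\tag{2}$$

**Step 4.** Select $p(l)$ intervals with the largest characteristics, $1\le p(l)\le q-1$, breaking ties arbitrarily. Divide each selected interval by a trial at

$$\frac{x_{i-1}+x_i}{2}-\operatorname{sign}(z_i-z_{i-1})\Big(\frac{M_i}{\mu_i}\Big)^{N}\frac{x_i-x_{i-1}}{2r}.\tag{3}$$

We may take $H\ge\xi$ in (1). Step 2 then gives $\max\{M_i,\xi\}\le\mu_i\le H$, so

$$r\xi\le A_i\le 2rH.\tag{4}$$

**Lemma 1.** For each $\delta>0$, only finitely many different intervals of length at least $\delta$ occur during the whole run.

**Proof.** Since $M_i\le\mu_i$, the point (3) cuts an interval into two parts, each at most $\theta=(1+1/r)/2<1$ times as long. So the intervals obtained from the initial ones by $n$ successive divisions are finite in number and have length at most $\theta^n$. ∎

In particular, as no interval is selected twice, the lengths of the selected intervals tend to zero. Note also that all trial points are distinct.

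Adding a constant to $f$ does not affect the trials, so **from now on we assume $\min f=0$**. Let $x^*$ be a global minimizer and let $[x_{j-1},x_j]$, $j=j(l)$, be an interval containing it at iteration $l$. Put

$$K_j=\max\Big\{\frac{z_{j-1}}{(x^*-x_{j-1})^{1/N}},\ \frac{z_j}{(x_j-x^*)^{1/N}}\Big\},\qquad B_j=2^{1-1/N}K_j,$$

reading $0/0$ as $0$. By concavity of the $N$th root,

$$z_{j-1}+z_j\le K_j\big((x^*-x_{j-1})^{1/N}+(x_j-x^*)^{1/N}\big)\le B_j\Delta_j.\tag{5}$$

We may therefore write

$$z_{j-1}+z_j=\kappa_jB_j\Delta_j,\qquad 0\le\kappa_j\le1,\tag{6}$$

with $\kappa_j=0$ if $B_j=0$. For the given $f$ and $x^*$, the number $\kappa_j$ depends only on the interval.

**Theorem 1.** Suppose that Sergeyev's condition

$$r\mu_j\ge 2^{1-1/N}K_j+\big(4^{1-1/N}K_j^2-M_j^2\big)^{1/2},\qquad j=j(l),\tag{7}$$

holds for all $l$ in an infinite set $\mathcal L$.

i. If $c=1$, then $x^*$ is a limit point of $\{x^k\}$.

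ii. If $c=2$, then $x^*$ is a limit point of $\{x^k\}$, unless $\kappa_{j(l)}=1$ for all large $l\in\mathcal L$ and, in addition, another global minimizer is a limit point.

**Proof.** Let $l\in\mathcal L$, and let $t=t(l)$ be the index of a selected interval with the largest characteristic. Condition (7) reads $r\mu_j-B_j\ge(B_j^2-M_j^2)^{1/2}$, and squaring gives $B_j\le A_j/2$. By (2) and (6), $R(j)=(A_j-c\kappa_jB_j)\Delta_j$. Hence, by (4),

$$0\le\Big(1-\frac{c\kappa_j}{2}\Big)r\xi\,\Delta_j\ \le\ R(j)\ \le\ R(t)\ \le\ 2rH\Delta_t-c\,(z_{t-1}+z_t).\tag{8}$$

Lemma 1 gives $\Delta_t\to0$. Since $f\ge0$, it follows that along $\mathcal L$

$$(2-c\kappa_j)\Delta_j\to0\qquad\text{and}\qquad z_{t-1}+z_t\to0.\tag{9}$$

Suppose that $x^*$ is not a limit point. Then $\Delta_j$ is bounded away from zero, so $c\kappa_j\to2$. For $c=1$ this is impossible, which proves i.

For $c=2$, Lemma 1 shows that $\kappa_j$ takes only finitely many values, so $\kappa_j=1$ for all large $l\in\mathcal L$. Moreover, by (1) and (9), the values of $f$ at the new trial points in the intervals $t(l)$, $l\in\mathcal L$, tend to zero. These points therefore accumulate at a global minimizer, which cannot be $x^*$. ∎

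Part i is Theorem 2 of [8] for the algorithm as defined there, without the hypothesis that $p(l)$ is bounded.

The exception in part ii is narrow. It cannot occur if $f$ has only one global minimizer. For $N\ge2$, strict concavity in (5) shows that $\kappa_j=1$ only when $x^*$ is the exact midpoint of its interval and $z_{j-1}=z_j>0$. The exception is also excluded if (7) holds with a fixed $\eta>0$ added to its right-hand side. Squaring then gives $A_j-2B_j\ge\eta^2/(rH)$, so $R(j)\ge\eta^2\Delta_j/(rH)$, and (8) forces $\Delta_j\to0$ along $\mathcal L$.

The corollaries of [8] can also be obtained without the general theory. The first holds for both values of $c$ with no exception.

**Corollary 1.** If (7) holds infinitely often and $p(l)\le Q<\infty$ for all $l$, then every limit point of $\{x^k\}$ is a global minimizer.

**Proof.** By Theorem 1, some global minimizer is a limit point. Fix $\varepsilon>0$. From some iteration on, there are at least $Q$ intervals near that point on which $f\le\varepsilon$, and each has characteristic at least $-2c\varepsilon$. Every selected interval then has $R(i)\ge-2c\varepsilon$. By (1), (2) and (4), its new trial point $x$ satisfies

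$$f(x)\le z_{i-1}+z_i+H\Delta_i\le2\varepsilon+(2r+1)H\Delta_i .$$

The lengths of the selected intervals tend to zero and $\varepsilon$ is arbitrary, so $f(x^k)\to0$. ∎

**Corollary 2.** Let $p(l)$ be bounded. Suppose that for every global minimizer there are infinitely many iterations at which (7) holds and, if $c=2$, also $\kappa_j<1$. Then the limit points of $\{x^k\}$ are exactly the global minimizers.

**Proof.** Theorem 1 gives one inclusion and Corollary 1 the other. ∎

## 3. Examples for the borderline case

This section shows that the exception in Theorem 1.ii cannot be dropped. It is not needed for the proofs above. Let $c=2$ and $p(l)\equiv2$. If $f$ vanishes at an endpoint of the $i$th interval, then $z_{i-1}+z_i=M_i\Delta_i$, so

$$R(i)=\frac{(r\mu_i-M_i)^2}{r\mu_i}\,\Delta_i>0 .$$

An interior trial point is always an endpoint of two intervals. Hence:

$(*)$ *If $f$ vanishes at an interior initial point, an interval with $R(i)\le0$ is never selected.*

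**Example 1.** Take $r=2^{2-1/N}$, the initial points $0,\frac14,\frac12,1$, and

$$f(x)=\xi\min\big\{|x-\tfrac14|,\ |x-\tfrac34|\big\}^{1/N}.$$

Here (1) holds with $H=\xi$, so every $\mu_i$ equals $\xi$. The interval $[\frac12,1]$ around $x^*=\frac34$ has $M_j=0$, $K_j=\xi$ and

$$R(j)=r\xi\,2^{-1/N}-4\xi\,4^{-1/N}=0 .$$

By $(*)$ it is never divided. Thus (7) holds with equality at every iteration, yet $x^*$ is not a limit point.

The example locates the step of [8] that fails for $c=2$. The characteristics near the other limit point tend to $R(j)$ from above, so $R(j)$ never catches up with them.

The same failure occurs for functions of the form $\phi(y(x))$, in every dimension and for all $r>1$ and $\xi>0$.

**Example 2.** Let $y$ map $[0,1]$ onto $D$, with $\|y(x')-y(x'')\|\le C|x'-x''|^{1/N}$ and finitely many preimages for each point. Peano-type curves have these properties [10]. Put $u=y(\frac12)$, choose $x^*$ with $v=y(x^*)\notin\{y(0),u,y(1)\}$, and let $\rho=\|u-v\|/3$. For $h>0$ set

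$$J=[x^*-\tfrac h2,\,x^*+\tfrac h2],\qquad \zeta=\tfrac14r\xi h^{1/N},\qquad \phi_0(w)=\zeta\min\{1,\|w-u\|/\rho\}.$$

Take $h$ so small that $J\subset(0,1)$, that $J$ contains no other preimage of $v$, and that $Ch^{1/N}\le\rho$ and $\zeta C/\rho\le\xi$. Choose an initial partition into intervals of length at most $h$, one of which is $J$. Let its nodes include $\frac12$ and avoid the preimages of $v$.

Run the method on $\phi_0(y(x))$. This function satisfies (1) with $H=\xi$, so every $\mu_i$ equals $\xi$. An initial interval with both endpoint values equal to $\zeta$ has $R(i)\le r\xi h^{1/N}-4\zeta=0$, so by $(*)$ it is never divided. In particular, $J$ is never divided. Every other initial interval has an endpoint mapped within $\rho$ of $u$, so its whole image lies within $2\rho$ of $u$. Consequently there is $\delta>0$ such that $\|y(x^k)-v\|\ge\delta$ for all $k$.

Now put

$$\phi(w)=\min\{\phi_0(w),\ \zeta\|w-v\|/\delta\}.$$

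This Lipschitz function agrees with $\phi_0$ at all points $y(x^k)$, so the same sequence is a run of the method for $\phi$. The point $x^*$ is now a global minimizer. Its interval $J$ has $M_j=0$ and $K_j=\zeta(h/2)^{-1/N}$, so both sides of (7) equal $r\xi$ at every iteration. Nevertheless $x^*$ is not a limit point of $\{x^k\}$, and $v$ is not a limit point of $\{y(x^k)\}$.

## 4. A short conclusion

The convergence condition for PLT follows from the comparison (8) between the interval containing a global minimizer and the best interval of the same iteration. For the characteristic that defines the method in [8], this proves the theorem in full, with any number of processors. For the characteristic with coefficient 2, the only exception is an exact borderline case in the presence of a second global minimizer, and this exception does occur. Even then, if the number of processors is bounded, all limit points are global minimizers.
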